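\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\rank}{rank}
\newcommand{\df}{d_{\mathrm{free}}}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{Convolutional codes with a prescribed\\ Jacobson normal form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the free distance of an $(n,k)$ convolutional code of degree
$\delta$ when the state matrix $F$ of a minimal realization is prescribed.
The relevant invariant is an effective degree $\delta^*\le\delta$, the
linearly interpolated sum of the degrees of the first $k(n-k)/n$ invariant
factors of $F$. Over sufficiently large finite fields we find the exact
distance that the degrees of the invariant factors guarantee. Over such
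fields, and for $2\le k\le n-2$, every nonsingular Jacobson block is the
state matrix of an MDS code. Over a fixed finite field, and for
$\min(k,n-k)\ge12$, almost every minimal realization with state matrix $F$
meets the Costello bound asymptotically, with $\delta^*$ in place of
$\delta$.
\end{abstract}

\section{Introduction}

The finite trajectories of a linear system
\begin{equation}\label{sys}
 x_{t+1}=Fx_t+Gu_t,\qquad y_t=Hx_t+Du_t
\end{equation}
over a field with $q$ elements form a convolutional code. A minimal system
of dimension $\delta$ with $k$ inputs and $m=n-k$ outputs gives a code of
rate $R=k/n$ whose trellis has $q^\delta$ states. The main design problem is
to make the free distance large for a given $\delta$. We refer to Lieb,
Pinto and Rosenthal (2020) for a survey.

Three lines of earlier work are relevant here. The first is algebraic.
Rosenthal and York (1999) choose a special pair $(F,G)$ whose
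controllability matrix is a check matrix of BCH type. Rosenthal and
Smarandache (1999) proved the generalized Singleton bound
\begin{equation}\label{singleton}
 \df\le m\bigl(\lfloor\delta/k\rfloor+1\bigr)+\delta+1
\end{equation}
and showed by a genericity argument that it is attained over large fields.
Codes attaining it are called MDS. Constructions from cyclic codes run from
Massey, Costello and Justesen (1973) to Abdel-Ghaffar et al.\ (2026). The
second line is random coding. Costello (1974) obtained binary time-varying
codes with free distance at least $\delta/c-o(\delta)$, where, in the
$q$-ary form,
\begin{equation}\label{defc}
 c=-\log_q\frac{q^{1-R}-1}{q-1}.
\end{equation}
For time-invariant codes see Zigangirov (1986) and Chepyzhov, Smeets and
Zigangirov (1992). The third line concerns systematic encoders without
feedback, that is, nilpotent $F$. For a given encoder memory, the bounds of
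Bucher and Heller (1970) and Costello (1974) for this class are weaker than
the general ones by a factor $1-R$.

Thus the state matrix has been specially designed, or left to chance, or
taken to be a bank of shift registers. Ito, Schmale and Wimmer (2002)
constructed minimal realizations in which $F$ is a general Jacobson normal
form, and they named code constructions of the Rosenthal--York type as the
intended application. This raises the question of which Jacobson normal
forms carry good codes. We know of no earlier answer for general $F$.

We show that there is a threshold
\[
 \theta=\frac{k(n-k)}{n}.
\]
Suppose that at most $\theta$ Jacobson blocks belong to each irreducible
polynomial. Then, wherever the poles lie, one can come within $m$ of
\eqref{singleton} over large fields, and for $\min(k,m)\ge12$ one can reach
$\delta/c-o(\delta)$ over every finite field. With more blocks, $\delta$ has
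to be replaced by an effective degree $\delta^*$, which is read off from the
denominators of the Smith--McMillan form. Nilpotent matrices show that this
loss really occurs. The classical factor $1-R$ is the case of $k$ nilpotent
blocks of equal size. A single nilpotent block, however, has
$\delta^*=\delta$ whenever $2\le k\le n-2$. So in the ranges just stated,
systematic encoders without feedback meet the same asymptotic bounds as
general encoders with the same number of states.

Our proofs are probabilistic and do not give explicit codes. For
$\min(k,m)<12$ and a fixed field we obtain a distance linear in $\delta$,
but not the constant $1/c$.

\section{The effective degree}

Let $K$ be a field with $q$ elements, let $k,m,\delta\ge1$, and let
$F\in K^{\delta\times\delta}$. For a monic irreducible $p\in K[s]$, the
Jacobson block $J(p^a)$ is a block bidiagonal matrix with $a$ companion
matrices of $p$ on the diagonal. All we need is that $p^a$ is its only
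elementary divisor, so that $F$ is similar to a direct sum of such blocks.
Let $j$ be the largest number of blocks belonging to one $p$. Then $F$ has
$j$ nonconstant invariant factors
\[
 \psi=\psi_1,\ \psi_2,\ \dots,\ \psi_j,\qquad \psi_{i+1}\mid\psi_i .
\]
Put $\delta_i=\deg\psi_i$, and $\delta_i=0$ for $i>j$. We call $F$
\emph{admissible} if $j\le\min(k,m)$. This is necessary and sufficient for
$F$ to occur in a minimal system \eqref{sys}.

The code of \eqref{sys} is
\[
 \cC=\bigl\{(u,\,Hx+Du):\ u\in K^k[s],\ x\in K^\delta[s],\
 (sI-F)x=Gu\bigr\}.
\]
The weight $\wt v$ is the number of nonzero scalar coefficients of $v$, and
$\df$ is the least weight of a nonzero codeword.

For integers $\tau\ge0$ and real $t\ge0$ define
\[
 \Delta(\tau)=\sum_i\max(\delta_i-\tau,0),\qquad
 E(t)=\sum_{i\le t}\delta_i+(t-\lfloor t\rfloor)\,\delta_{\lfloor t\rfloor+1}.
\]
A termwise comparison gives
\begin{equation}\label{legendre}
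 \Delta(\tau)+t\tau\ge E(t),\quad\text{with equality for }
 \tau=\delta_{\lfloor t\rfloor+1}.
\end{equation}
The function $E$ is concave and nondecreasing, and $E(0)=0$. The
\emph{effective degree} of $F$ is
\[
 \delta^*=E(\theta).
\]
Thus $\delta^*=\delta$ if and only if $j\le\theta$. Note that
$\theta=Rm=(1-R)k$. For admissible $F$ we have $E(m)=\delta$, and hence
$\delta^*\ge R\delta$. We also put
\begin{equation}\label{dF}
 f(\tau)=m\bigl(\tau+\lfloor\Delta(\tau)/k\rfloor+1\bigr)+\Delta(\tau),
 \qquad d(F)=1+\min_{\tau\ge0}f(\tau).
\end{equation}
The right-hand side of \eqref{singleton} is $1+f(0)$, and \eqref{legendre}
yields
\begin{equation}\label{dFsize}
 \delta^*/R+1<d(F)\le\delta^*/R+m+1 .
\end{equation}
These numbers do not change when $K$ is extended.

\begin{theorem}\label{thLarge}
There is a number $q_0(n,\delta)$ such that the following holds for
$q\ge q_0(n,\delta)$.
\begin{enumerate}
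\item[(a)] Every admissible $F$ is the state matrix of a minimal system with
$\df\ge d(F)$.
\item[(b)] If $2\le k\le n-2$, then every nonsingular $F$ with $j=1$ is the
state matrix of a minimal system whose code is MDS.
\end{enumerate}
\end{theorem}

Now fix $q,k,m$ and $\varepsilon>0$. We say that a property holds for
\emph{almost every} minimal system if there are $\alpha>0$ and $\delta_0$
such that, for each $\delta\ge\delta_0$ and \emph{each} admissible $F$, it
fails for at most a fraction $q^{-\alpha\delta}$ of the triples $(G,H,D)$
which make \eqref{sys} minimal.

\begin{theorem}\label{thFixed}
Fix $q,k,m$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\min(k,m)\ge12$, then almost every minimal system satisfies
\[
 \df\ge\delta^*/c-\varepsilon\delta .
\]
\item[(b)] For all $k,m\ge1$, almost every minimal system satisfies
\[
 \df\ge\max\Bigl\{\kappa\delta,\
 d(F)-\Bigl(\frac{n^2}{\log_2q}+\varepsilon\Bigr)\delta\Bigr\},
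\]
where $\kappa>0$ depends only on $n$.
\end{enumerate}
\end{theorem}

The converse statements hold for every choice of $(G,H,D)$.

\begin{theorem}\label{thUpper}
Let $F$ be admissible.
\begin{enumerate}
\item[(a)] If $F$ is nilpotent, then $\df\le d(F)$.
\item[(b)] Fix $q,k,m$, let $F$ be nilpotent and let $\delta\to\infty$. Then
\[
 \df\le(1-1/q)\,\delta^*/R+o(\delta).
\]
A sequence of such systems with $\df\ge(1+\varepsilon)\delta^*/c$, for a
fixed $\varepsilon>0$, would yield linear block codes over $K$ above the
asymptotic Gilbert--Varshamov bound.
\item[(c)] Fix $K$, $k$, $m$ and an irreducible $p\in K[s]$. If $\psi$ is a
power of $p$, then $\df\le m\delta_1+O(\sqrt\delta)$, uniformly for
$(G,H,D)$ over all finite extensions of $K$.
\end{enumerate}
\end{theorem}

Every list $\delta_1\ge\dots\ge\delta_j$ belongs to a nilpotent matrix. So by
Theorems \ref{thLarge}(a) and \ref{thUpper}(a), $d(F)$ is exactly the
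distance which this list guarantees over large fields. The threshold
$\theta$ is also sharp for each individual $p$.

\begin{corollary}\label{cor}
Fix $K$, $k$, $m$, an irreducible $p\in K[s]$ and $j\le\min(k,m)$. Let $F$
consist of $j$ copies of $J(p^a)$. The largest free distance of a minimal
system with state matrix $F$, over all finite extensions of $K$, is
\[
 \min\Bigl(1,\frac{\theta}{j}\Bigr)\frac{n\delta}{k}+O(\sqrt\delta).
\]
\end{corollary}

\begin{proof}
Here $\delta^*=\min(1,\theta/j)\delta$. The lower bound follows from Theorem
\ref{thLarge}(a) and \eqref{dFsize}. The upper bound follows from
\eqref{singleton} and Theorem \ref{thUpper}(c).
\end{proof}

\section{Notation}

For $u=\sum_iu^{(i)}s^i\in K^k[s]$ put $\Gamma(u)=\sum_iF^iGu^{(i)}$. Then
$\Gamma(eu)=e(F)\Gamma(u)$ for $e\in K[s]$, and
\begin{equation}\label{split}
 (sI-F)^{-1}Gu=x+(sI-F)^{-1}\Gamma(u)\quad\text{with } x\in K^\delta[s].
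\end{equation}
Hence $u$ is the input part of a codeword if and only if $\Gamma(u)=0$. Let
$T=D+H(sI-F)^{-1}G$. For an observable system, \eqref{split} shows that
\begin{equation}\label{sat}
 \cC=\{(u,y)\in K^n[s]:\ y=Tu\}.
\end{equation}
A polynomial vector is \emph{primitive} if its entries are coprime.

A codeword of degree $L$ is read in time order by writing
$u=\sum_tu_ts^{L-t}$, and likewise for $x$ and $y$. Then \eqref{sys} holds
with $u_0\ne0$ and $x_0=x_{L+1}=0$. We call the vector $(x_t,u_t)$ a
\emph{step}, with \emph{source} $x_t$ and \emph{target} $Fx_t+Gu_t$.

For nonzero $e\in K[s]$ put $r(e)=\rank e(F)$. Since
$r(e)=\sum_i\bigl(\delta_i-\deg\gcd(e,\psi_i)\bigr)$, we have
\begin{equation}\label{rank}
 r(e)\ge\Delta(\deg e),\qquad r(ee')\ge r(e)-j\deg e'.
\end{equation}

All probabilities refer to independent, uniformly distributed $G,H,D$, with
$F$ fixed and admissible. If $e$ is the greatest common divisor of $\psi$
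and the entries of $u$, written $e=\gcd(u,\psi)$, then $\Gamma(u)$ is
uniformly distributed on the image of $e(F)$. In particular
\begin{equation}\label{unif}
 \Pr\{\Gamma(u)=0\}=q^{-r(e)}.
\end{equation}

Let $\nu$ be the largest number of monic divisors of a nonzero polynomial of
degree at most $2\delta$. Then $\nu\le4^\delta$. For fixed $q$ the usual
divisor bound gives $\nu=q^{o(\delta)}$.

The pair $(F,G)$ is controllable if and only if, for each irreducible
$p\mid\psi$, the columns of $G$ span $K^\delta/p(F)K^\delta$ over
$K[s]/(p)$. These spaces have dimension at most $j\le k$. The conditions for
different $p$ are independent, and each has probability at least
$\prod_{i\ge1}(1-q^{-i})\ge\max\{1/4,\,1-1/(q-1)\}$. Observability is dual.
Since $\psi$ has at most $\min(\delta,\log_2\nu)$ distinct irreducible
factors,
\begin{equation}\label{minimal}
 \Pr\{\text{\eqref{sys} is minimal}\}\ge
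 \max\Bigl\{\nu^{-4},\ 1-\frac{2\delta}{q-1}\Bigr\}.
\end{equation}
So an event of exponentially small probability keeps this property when we
condition on minimality.

\section{The case of a single irreducible polynomial}

The upper bounds come from block codes inside $\cC$, as in the termination
arguments of Heller (1968) and Forney (1974). For nilpotent $F$ we let the
input end $\tau$ steps before the output and optimize $\tau$. Part (c) uses
the sparse multiples known from repeated-root cyclic codes (Castagnoli et
al.\ 1991).

\begin{proof}[Proof of Theorem \ref{thUpper}]
Let $F$ be nilpotent, so that $r(s^\tau)=\Delta(\tau)$. Consider the
codewords with $u=s^\tau u'$ and $\deg u'<b$. The equation $\Gamma(u)=0$
imposes at most $\Delta(\tau)$ linear conditions, and $\deg y<b+\tau$. We
obtain a block code with
\begin{equation}\label{block}
 \text{length }\ell=nb+m\tau,\qquad
 \text{dimension}\ge kb-\Delta(\tau),
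\end{equation}
whose nonzero words have weight at least $\df$.

(a) For $b=\lfloor\Delta(\tau)/k\rfloor+1$ the dimension is positive, and
the Singleton bound for block codes gives $\df\le f(\tau)+1$.

(b) Take $\tau=\delta_{\lfloor\theta\rfloor+1}$. By \eqref{legendre} the
dimension in \eqref{block} is at least $R\ell-\delta^*$, and
$m\tau\le\delta^*/R$. So every length $\ell\ge\delta^*/R$ is available up to
an error $n$. Choosing $\ell=\delta^*/R+\sqrt\delta+O(1)$ and averaging the
weights of the nonzero words gives the first assertion.

For the second put $\rho=1-q^{R-1}$, and let $\mathcal H_q$ be the $q$-ary
entropy function. From \eqref{defc} one computes
$R-c\rho=1-\mathcal H_q(\rho)>0$. We may therefore take
$\ell=\delta^*/(c\rho)+O(1)$. The block codes then have rate at least
$1-\mathcal H_q(\rho)-o(1)$ and relative distance at least
$(1+\varepsilon)\rho-o(1)$.

(c) Let $\psi=p^a$, and let $Q$ be the largest power of the characteristic
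with $Q\le\sqrt a$. The polynomial $e=(p^{\lceil a/Q\rceil})^Q$ is a multiple
of $\psi$. It has degree $\delta_1+O(\sqrt a)$ and only $O(\sqrt a)$ nonzero
coefficients. The input $(e,0,\dots,0)^T$ gives a codeword of weight at most
$\wt e+m(\deg e+1)$.
\end{proof}

\section{The probability of a single codeword}

Let $\eta\ge0$ be an integer. We call $G$ \emph{$\eta$-regular} if, for every
monic divisor $e$ of $\psi$, each nonzero $w\in K^k[s]$ with
$e(F)\Gamma(w)=0$ satisfies
\[
 \deg w\ge\lfloor r(e)/k\rfloor-\eta .
\]
Theorems \ref{thLarge} and \ref{thFixed}(b) rest on two lemmas.

\begin{lemma}\label{lemReg}
The probability that $G$ is not $\eta$-regular is at most
$\nu^2q^{-k\eta}/(q-1)$.
\end{lemma}

\begin{proof}
Fix monic divisors $e,e'$ of $\psi$ and put $b=\lfloor r(e)/k\rfloor-\eta$.
Up to scalar factors there are at most $q^{k(b-\deg e')}/(q-1)$ nonzero $w$
with $\deg w<b$ and $\gcd(w,\psi)=e'$. By \eqref{rank}, each satisfies
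$e(F)\Gamma(w)=0$ with probability $q^{-r(ee')}\le q^{-r(e)+k\deg e'}$. Now
sum over $e$ and $e'$.
\end{proof}

\begin{lemma}\label{lemWord}
Let $v=(u,y)$ be primitive with $u\ne0$. Let $e$ be the monic greatest
common divisor of the entries of $u$, and let $\tau=\deg e$. Then
\[
 \Pr\{v\in\cC\text{ and $G$ is $\eta$-regular}\}\le q^{-f(\tau)+m\eta},
\]
and this probability is zero unless $e\mid\psi$.
\end{lemma}

\begin{proof}
Write $u=eu'$ and $\xi=\Gamma(u')$. Suppose $v\in\cC$. The minimal
polynomial $e'$ of the vector $\xi$ with respect to $F$ divides both $e$ and
$\psi$. Moreover $v$ is $e/e'$ times the codeword with input $e'u'$. As $v$
is primitive, $e'=e$. In particular $e\mid\psi$.

Fix an $\eta$-regular $G$ for which $\xi$ has minimal polynomial $e$. By
\eqref{unif}, such $G$ have total probability at most $q^{-r(e)}$. Put
$x=(sI-F)^{-1}Gu$, and let $\mathcal X\subset K[s]$ be the $K$-span of the
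entries of $x$ and $u$. The $m$ entries of $Hx+Du$ are independent and
uniformly distributed on $\mathcal X$. Since $r(e)\ge\Delta(\tau)$, it
suffices to prove
\begin{equation}\label{dimX}
 \dim\mathcal X\ge\tau+\lfloor r(e)/k\rfloor-\eta+1 .
\end{equation}

Applying \eqref{split} to $u'$ gives
\[
 x=e\,x'+e\,(sI-F)^{-1}\xi,\qquad x'\in K^\delta[s].
\]
The last term is a polynomial vector of degree less than $\tau$. Its $\tau$
coefficients are linearly independent, because
$\xi,F\xi,\dots,F^{\tau-1}\xi$ are. Hence $\mathcal X$ maps onto $K[s]/(e)$.
The kernel of this map contains the entries of $u=eu'$ and of
$e(F)x=e\,x''$, where $x''=e(F)x'$. Thus $\dim\mathcal X\ge\tau+b$, where
$b$ is the rank of the coefficient matrix of $(x'',u')$.

We have $(sI-F)x''=e(F)Gu'$. Read this trajectory in time order and continue
it by zeros. Its first step is $(0,u'_0)\neq0$, and its steps span a space
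of dimension $b$. So the states $x''_1,\dots,x''_b$ are linearly dependent.
Now $x''_t=e(F)\Gamma(w_t)$, where $w_t=\sum_{i<t}u'_is^{t-1-i}$ has degree
exactly $t-1$. Hence there is a nonzero $w$ with $\deg w\le b-1$ and
$e(F)\Gamma(w)=0$. Regularity gives \eqref{dimX}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLarge}]
In this proof the implied constants depend only on $n$ and $\delta$. By
\eqref{minimal} and Lemma \ref{lemReg}, with probability $1-O(1/q)$ the
system is minimal and $G$ is $0$-regular. Suppose that this is so and that
$\df\le d$, where $d\le f(0)$.

Cut a codeword of least weight at its first return to the zero state. By
observability, the resulting word $v$ has no $\delta$ consecutive zero
symbols $(u_t,y_t)$. Hence $\deg v<\delta d$, and there are only $O(1)$
possible supports. By \eqref{sat}, the primitive vector $v^*$ obtained by
dividing $v$ by the greatest common divisor of its entries also lies in
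$\cC$.

(a) Take $d=d(F)-1$. Each support carries at most $q^d/(q-1)$ words up to
scalar factors. By Lemma \ref{lemWord}, applied to $v^*$, each word occurs
with probability at most $q^{-d}$. So the total probability of failure is
$O(1/q)$.

(b) Take $d=f(0)$. Sort the words $v$ by the divisor $e$ of $\psi$ which
Lemma \ref{lemWord} attaches to $v^*$. For $e=1$ the estimate in (a)
applies. Let $\tau=\deg e\ge1$. Since $\Delta(\tau)=\delta-\tau$ and
$k,m\ge2$,
\[
 f(\tau)-f(0)\ge m\bigl(\tau-\lceil\tau/k\rceil\bigr)-\tau
 \ge2\lfloor\tau/2\rfloor-\tau\ge-1 .
\]
As $F$ is nonsingular, $e$ divides no monomial. But $e$ divides the input
part of $v$, which is nonzero. So the words in question lie in a proper
subspace of the vectors with the given support. There are at most
$q^{d-1}/(q-1)$ of them up to scalar factors, and each occurs with
probability at most $q^{1-d}$. The total is again $O(1/q)$.
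\end{proof}

\begin{proof}[Proof of Theorem \ref{thFixed}(b)]
Put $\ell=n\delta+1$. Let $\bar v\in K^n[s]$ have degree less than $\ell$,
with $\bar v(0)\ne0$. Consider the row vectors $P$ of degree at most
$\delta$ with $P\bar v\equiv0\bmod s^\ell$. The determinant of any $n$ of
them has degree less than $\ell$ and, by Cramer's rule, is divisible by$s^\ell$. So it vanishes. Hence there is a primitive vector $v^*$, depending
only on $\bar v$, with $Pv^*=0$ for all such $P$.

Suppose that a codeword of a minimal system is congruent to $\bar v$ modulo
$s^\ell$. Then the rows of $(\psi T,\,-\psi I)$ are among the vectors $P$,
and \eqref{sat} gives $v^*\in\cC$. In particular the input part of $v^*$ is
nonzero.

If $\df\le d$, then by \eqref{sat} some codeword of weight at most $d$ has a
nonzero constant term. Its truncation is one of at most
$\binom{n\ell}{d}q^d$ vectors $\bar v$. By Lemmas \ref{lemReg} and
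\ref{lemWord},
\[
 \Pr\{\text{\eqref{sys} is minimal and }\df\le d\}\le
 \nu^2q^{-k\eta}+\binom{n\ell}{d}q^{\,d+1-d(F)+m\eta}.
\]
We may assume $\varepsilon\le1/2$. Take
$\eta=\lfloor\varepsilon\delta/(2m)\rfloor$. Since
$\binom{n\ell}{d}\le2^{n\ell}$, the right-hand side is exponentially small
for $d\le d(F)-(n^2/\log_2q+\varepsilon)\delta$. Next choose
$\kappa\in(0,1/4]$, depending only on $n$, such that
$\binom{n\ell}{d}\le2^{\delta/4}$ for $d\le\kappa\delta$. Since
$d(F)>\delta^*/R\ge\delta$, the right-hand side is exponentially small for
these $d$ as well. Now apply \eqref{minimal}.
\end{proof}

\section{Reduction to trajectories with at most two dependencies}

We turn to Theorem \ref{thFixed}(a). As long as the steps of a trajectory
are linearly independent, its outputs are independent and uniform. Each new
linear dependency among its states is an unlikely event for $G$. We shall
see that two such events suffice, however long the codeword is. A similar
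division into free steps and coincidences is familiar from random graphs
(Broder and Shamir 1987).

Call a codeword of degree $h\ge1$ \emph{simple} if $x_1,\dots,x_h$ are
linearly independent. Then $h\le\delta$, and the $h+1$ steps are independent
too. So for fixed $(u,y)$ with $\deg u=h\ge\deg y$ and
$\tau=\deg\gcd(u,\psi)$, formulas \eqref{rank} and \eqref{unif} give
\begin{equation}\label{simple}
 \Pr\{(u,y)\text{ is a simple codeword}\}\le q^{-\Delta(\tau)-m(h+1)}.
\end{equation}

We use the Kronecker--Brunovsk\'y form, which is valid over every field
(Brunovsk\'y 1970, Kalman 1972). Let $A,B\in K^{h\times(h+w)}$. Assume that
$A$ has rank $h$, and that $\lambda A-B$ has rank $h$ for each $\lambda$ in
the algebraic closure of $K$. Then $sA-B$ is strictly equivalent to a direct
sum of $w$ blocks $s(I_{a_i},0)-(0,I_{a_i})$, with indices $a_i\ge0$ and
$\sum a_i=h$. The kernel of such a block is generated by
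$(1,s,\dots,s^{a_i})^T$. Hence there is an $(h+w)\times w$ polynomial matrix
$N$ with the following properties.
\begin{enumerate}
\item[(N1)] The columns of $N$ are a basis of the polynomial kernel of
$sA-B$.
\item[(N2)] Right multiplication by $N$ maps the row space $K^{h+w}$
bijectively onto $\{(g_1,\dots,g_w):\deg g_i\le a_i\}$.
\item[(N3)] Column $i$ of $AN$ has degree less than $a_i$, and the $h$
coefficient vectors of these columns are a basis of $K^h$.
\end{enumerate}

Let $h_1\ge1$, $h_2\ge0$ and $h=h_1+h_2\le\delta$, and let
$\xi_1,\dots,\xi_h$ be the unit vectors of $K^h$. Consider $h+2$ arrows
\begin{equation}\label{pattern}
\begin{aligned}
 &0\to\xi_1\to\dots\to\xi_{h_1}\to\sum_{i\le h_1}\alpha_i\xi_i,\\
 &\sum_{i\le h_1}\lambda_i\xi_i\to\xi_{h_1+1}\to\dots\to\xi_h\to
 \sum_{i\le h}\beta_i\xi_i ,
\end{aligned}
\end{equation}
with coefficients in $K$. For $h_2=0$ the second line is a single arrow. Let
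the columns of $A$ be the sources of the arrows, and those of $B$ their
targets.

Each $\xi_i$ is a source, so $\rank A=h$. The $h$ arrows that introduce
$\xi_1,\dots,\xi_h$ give a triangular submatrix of $sA-B$ with diagonal
entries $-1$. So the normal form applies with $w=2$. If both indices are
positive, we call $(A,B)$ a \emph{pattern} of size $h$. There are at most
$\delta q^{3h}$ patterns of size $h$.

An \emph{occurrence} of the pattern is a matrix $U\in K^{k\times(h+2)}$ for
which there is an $X\in K^{\delta\times h}$ with
\begin{equation}\label{occ}
 FXA+GU=XB,\qquad\rank X=h,\qquad\rank\binom{XA}{U}=h+2 .
\end{equation}
From (N1) and \eqref{occ} we get
\begin{equation}\label{traj}
 (sI-F)XAN=GUN .
\end{equation}
So by (N3) the matrix $X$ is determined by $G$ and $U$. The \emph{weight} of
the occurrence is $\wt U+\wt(HXA+DU)$.

\begin{lemma}\label{lemDich}
Let $\rank G=k$, and let $v$ be a nonzero codeword. Then $v$ is a polynomial
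multiple of a simple codeword, or some pattern has an occurrence of weight
at most $\wt v$.
\end{lemma}

\begin{proof}
Let $h_1$ be maximal such that $x_1,\dots,x_{h_1}$ are independent, and let
$S$ be their span. Since $x_1=Gu_0\neq0$, we have $h_1\ge1$. The steps at
times $0,\dots,h_1$ are independent and follow the first line of
\eqref{pattern}. Let $\mathcal B$ be their span. Every element of
$\mathcal B$ has its source and its target in $S$.

Suppose first that all steps of $v$ lie in $\mathcal B$. Form $A,B,N$ from
the first line of \eqref{pattern} alone, with $w=1$. Put
$X=(x_1,\dots,x_{h_1})$ and $U=(u_0,\dots,u_{h_1})$. Then \eqref{traj}
holds, and by (N3) the codeword with input $UN$ is simple. By assumption
$x=XAz$ and $u=Uz$ for some polynomial vector $z$. We have
$X(sA-B)z=sx-Fx-Gu=0$. So $z$ is a polynomial multiple of $N$, and $v$ is the
same multiple of the simple codeword.

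Otherwise let $t$ be the first time at which the step is not in
$\mathcal B$. Then $x_t\in S$. Let $h_2\ge0$ be maximal such that
$x_{t+1},\dots,x_{t+h_2}$ are independent modulo $S$. The steps at times
$0,\dots,h_1$ and $t,\dots,t+h_2$ are independent and follow
\eqref{pattern}. So they give matrices $X,U$ satisfying \eqref{occ}. If an
index were zero, there would be a constant vector $z\ne0$ with $Az=Bz=0$.
Then $GUz=0$ and hence $Uz=0$, which contradicts the independence of the
steps. Thus $U$ is an occurrence of a pattern. Its weight is the weight of
$v$ at $h+2$ distinct times.
\end{proof}

For a finite set $V$ of vectors or polynomials, and for $0<z\le1$, put
\[
 W_V(z)=\sum_{a\in V}z^{\wt a},\qquad
 \varphi(z)=\log_q\bigl(1+(q-1)z\bigr).
\]
Let $z_0=q^{-c}$, so that $\varphi(z_0)=1-R$.

\begin{lemma}\label{lemW}
\begin{enumerate}
\item[(a)] For $t\ge1$ we have $\varphi(z^t)\le\varphi(z)^t$.
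\item[(b)] For a subspace $V$ we have $W_V(z)\le q^{\varphi(z)\dim V}$.
\item[(c)] Let $g(0)\ne0$ and $\gamma=\deg g\le h$, and let
$V=\{ga:\deg a\le h\}$. Then $W_V(z_0)\le q^{(1-R)(h+1-R\gamma)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\omega\mapsto\ln\varphi(e^\omega)$ vanishes at $0$. Its
derivative is $y/\bigl((1+y)\ln(1+y)\bigr)$ with $y=(q-1)e^\omega$, which is
decreasing. So the function is concave, and (a) follows.

(b) Count the weight only on an information set of $V$.

(c) The $h+1-\gamma$ coefficients of degree at least $2\gamma$ can be chosen
freely; fix them. Since $s$ is invertible modulo $g$, divisibility by $g$
then sets up a bijection between the coefficients in degrees $[0,\gamma)$
and those in degrees $[\gamma,2\gamma)$. By the Cauchy--Schwarz inequality,
these two blocks contribute at most
$q^{\varphi(z_0^2)\gamma}\le q^{(1-R)^2\gamma}$. The remaining coefficients
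contribute $q^{(1-R)(h+1-\gamma)}$.
\end{proof}

From now on let $\min(k,m)\ge12$, so that $1/\theta=1/k+1/m\le1/6$. Put
\[
 z_1=z_0^{3/2},\qquad\sigma=\frac{m-3}{n},\qquad
 \theta'=k\sigma=\theta\Bigl(1-\frac3m\Bigr)\ge\frac34\,\theta .
\]
Lemma \ref{lemW}(a) gives
\begin{equation}\label{sigma}
 \varphi(z_1)\le(1-R)^{3/2}\le(1-R)\Bigl(1-\frac R2\Bigr)
 =\frac{m-\theta/2}{n}\le\sigma .
\end{equation}
By concavity, $E(t)\ge\min(1,t/\theta)\,\delta^*$. Both $2\theta'/\theta$
and $1+(\theta'-1)/\theta$ are at least $3/2$. Therefore
\begin{equation}\label{slack}
 E(\theta')\ge\tfrac34\,\delta^*,\qquad
 E(\theta'+1)+E(\theta'-1)\ge\tfrac32\,\delta^* .
\end{equation}

\begin{lemma}\label{lemTwo}
The probability that some pattern has an occurrence of weight at most $d$ is
at most $\delta^2\nu^3q^{\frac32(cd-\delta^*)}$.
\end{lemma}

\begin{proof}
Fix a pattern of size $h$. Let $Z$ be the expected sum of
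$z_1^{\text{weight}}$ over its occurrences. Whether $U$ is an occurrence
depends only on $G$. If it is, then $HXA+DU$ is uniform on
$K^{m\times(h+2)}$. Moreover $XAN$ has rank $2$ by (N3). So by \eqref{traj}
the matrix $UN$ has rank $2$, and $\Gamma$ annihilates both of its columns.
Hence
\[
 Z\le q^{(\sigma-1)m(h+2)}\sum_{\rank UN=2}z_1^{\wt U}\,
 \Pr\{\Gamma(UN)=0\}.
\]

We sort the matrices $U$ by the module
\[
 \Lambda=(\text{row module of }UN)+\psi K^2[s].
\]
Let $e_1\mid e_2\mid\psi$ be the Smith invariants of $\Lambda$, and let
$\tau_1,\tau_2$ be their degrees. We make three observations.

First, the image of the linear map $G\mapsto\Gamma(UN)$ is spanned by the
pairs $\bigl(g_1(F)\xi,\,g_2(F)\xi\bigr)$ with $(g_1,g_2)\in\Lambda$ and
$\xi\in K^\delta$. By the Smith form it has dimension $r(e_1)+r(e_2)$. Thus
\[
 \Pr\{\Gamma(UN)=0\}\le q^{-\Delta(\tau_1)-\Delta(\tau_2)}.
\]

Second, let $P$ be a nonsingular $2\times2$ submatrix of $UN$. Its rows lie
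in $\Lambda$, and its columns have degrees at most $a_1$ and $a_2$. For a
polynomial row $g$, multiply the strictly proper part of $gP^{-1}$ by $P$.
The result is congruent to $g$ modulo $\Lambda$ and lies in the space
described in (N2). So this space maps onto $K^2[s]/\Lambda$. Consequently,
for each $\Lambda$ that occurs, the $k$ rows of $U$ are confined to a
subspace of dimension $h+2-\tau_1-\tau_2$. By Lemma \ref{lemW}(b), the sum
of $z_1^{\wt U}$ over the $U$ belonging to $\Lambda$ is at most
$q^{\theta'(h+2-\tau_1-\tau_2)}$.

Third, $e_1^{-1}\Lambda$ has determinant $e_2/e_1$. Counting Hermite forms,
we find at most $\nu q^{\tau_2-\tau_1}$ modules $\Lambda$ with given
$e_1,e_2$.

Since $(\sigma-1)m+\theta'=-3$, these observations give
\[
 Z\le\nu\,q^{-3(h+2)}\sum_{e_1,e_2}
 q^{-\Delta(\tau_1)-(\theta'+1)\tau_1}\,
 q^{-\Delta(\tau_2)-(\theta'-1)\tau_2}
 \le\nu^3q^{-3h-\frac32\delta^*},
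\]
where we have used \eqref{legendre} and \eqref{slack}. Now sum over the at
most $\delta q^{3h}$ patterns of each size $h\le\delta$. An occurrence of
weight at most $d$ contributes at least $z_1^d=q^{-\frac32cd}$, so Markov's
inequality completes the proof.
\end{proof}

\begin{lemma}\label{lemOne}
The probability that some nonzero polynomial multiple of a simple codeword
has weight at most $d$ is at most
\[
 2k\delta^2\nu^2q^{\,cd-\delta^*}+2\delta\nu\,q^{\frac34(cd-\delta^*)} .
\]
\end{lemma}

\begin{proof}
Let the multiple be $g\cdot(u,y)$, where $(u,y)$ is simple of degree $h$. We
may assume that $g$ is monic and $g(0)\ne0$. Put $\gamma=\deg g$,
$e=\gcd(u,\psi)$, $\tau=\deg e$ and $u=eu'$. Then $\deg u'=h-\tau$. We fix
$h$ and $e$, for which there are at most $\delta\nu$ choices.

\smallskip\noindent\emph{Case 1: $\gamma\le h$.}
Fix also $\gamma$ and the position of a nonzero entry of $u$. There are at
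most $2\delta k$ choices. We estimate the sum of $z_0^{\wt(gu)+\wt(gy)}$
over $g$, $u'$ and $y$.

The chosen entry of $gu$ is a nonzero multiple of $e$ of degree at most
$h+\gamma\le2\delta$. By Lemma \ref{lemW}(b), summation over this entry
gives a factor at most $q^{(1-R)(h+\gamma-\tau+1)}$. Once the entry is
known, there are at most $\nu$ possibilities for $g$. Given $g$, each of the
other $k-1$ input entries contributes at most $q^{(1-R)(h-\tau+1)}$. By
Lemma \ref{lemW}(c), each of the $m$ output entries contributes at most
$q^{(1-R)(h+1-R\gamma)}$.

We multiply by the probability \eqref{simple} and use $n(1-R)=m$. The
expected sum over simple codewords is then at most
\[
 \nu\,q^{(1-R)(1-\theta)\gamma}\,q^{-\Delta(\tau)-\theta\tau}
 \le\nu q^{-\delta^*}.
\]
Markov's inequality gives the first term of the lemma.

\smallskip\noindent\emph{Case 2: $\gamma>h$.}
Write $e=s^ae_0$ with $e_0(0)\ne0$. The multiple has weight
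$\wt(ge_0u')+\wt(gy)$. Regard $ge_0u'$ and $gy$ as having formal degrees
$\gamma+\deg e_0+h-\tau$ and $\gamma+h$. Let the \emph{lower part} consist of
the lowest $h-\tau+1$ coefficients of $ge_0u'$ and the lowest $h+1$
coefficients of $gy$. Define the \emph{upper part} in the same way from the
highest coefficients. Since $\gamma>h$, the two parts are disjoint. So one
of them has weight at most $d/2$.

Each part is the image of $(u',y)$ under an invertible triangular map of a
space of dimension $n(h+1)-k\tau$. Apart from $h$ and $e$, this map depends
only on the lowest, respectively highest, $h+1$ coefficients of $g$. So for
each part there are at most $q^{h+1}$ maps, for all $\gamma$ together. By
\eqref{simple}, \eqref{sigma} and \eqref{slack}, the expected sum of
$z_1^{\text{weight of the part}}$, over these maps and over simple
codewords, is at most
\[
 q^{h+1}\,q^{\sigma(n(h+1)-k\tau)}\,q^{-\Delta(\tau)-m(h+1)}
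 \le q^{-\Delta(\tau)-\theta'\tau}\le q^{-\frac34\delta^*}.
\]
Since $z_1^{d/2}=q^{-\frac34cd}$, Markov's inequality gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thFixed}(a)]
Take $d=\delta^*/c-\varepsilon\delta$. The probability of $\rank G<k$ is at
most $q^{k-\delta}$. By Lemmas \ref{lemDich}, \ref{lemTwo} and \ref{lemOne},
and because $\nu=q^{o(\delta)}$,
\[
 \Pr\{\df\le d\}\le q^{k-\delta}+q^{-\frac34c\varepsilon\delta+o(\delta)},
\]
uniformly in $F$. By \eqref{minimal}, conditioning on minimality costs only
a factor $q^{o(\delta)}$.
\end{proof}

\section{Examples}

\noindent(1.) \underline{Large fields}

\smallskip\noindent
Let $k=m=2$ and $\delta=9$. Then $\theta=1$, and the bound \eqref{singleton}
is $20$. The example of Ito, Schmale and Wimmer (2002) over $\mathbb Z_5$
has the Jacobson blocks $J(p_1^2)$, $J(p_1)$ and $J(p_2)$, where
\[
 p_1=s^2+s+2,\qquad p_2=s^3+3s^2+s+1 .
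\]
Thus $(\delta_1,\delta_2)=(7,2)$ and $\delta^*=7$. We find
\[
\begin{array}{c|cccccccc}
 \tau&0&1&2&3&4&5&6&7\\\hline
 \Delta(\tau)&9&7&5&4&3&2&1&0\\
 1+f(\tau)&20&18&16&17&16&17&16&17
\end{array}
\]
So over a large extension of $\mathbb Z_5$ this state matrix carries a code
with $\df\ge16$. If the first two blocks are replaced by $J(p_1^3)$, then
Theorem \ref{thLarge}(b) gives an MDS code with $\df=20$.

For nilpotent $F$ the best distances over large fields are known exactly.
They are $12$, $16$ and $20$ for the block sizes $(5,4)$, $(7,2)$ and $(9)$.
In the last case an MDS code has a minimal systematic encoder without
feedback.

The hypothesis $2\le k\le n-2$ in Theorem \ref{thLarge}(b) cannot be
dropped. For the companion matrix of $s^\delta-1$, the input
$(s^\delta-1,0,\dots,0)^T$ gives $\df\le2+m(\delta+1)$. For large $\delta$
this is less than \eqref{singleton} if $k=1$ or $m=1$.

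\bigskip\noindent(2.) \underline{The binary field}

\smallskip\noindent
Let $q=2$ and $k=m=12$. Then $\theta=6$ and $1/c=0.786\ldots$. Let $F$ be
nilpotent with $j$ blocks of equal size. Theorems \ref{thFixed}(a) and
\ref{thUpper}(b) give the following asymptotic bounds for $\df/\delta$.
\[
\begin{array}{l|ccc}
 &j\le6&j=8&j=12\\\hline
 \delta^*/\delta&1&3/4&1/2\\
 \text{lower bound, almost every minimal system}&0.786&0.589&0.393\\
 \text{upper bound, every system}&1&0.75&0.5
\end{array}
\]
The case $j=12$ is the usual systematic encoder with one shift register for
each input. For large $\delta$, almost every minimal system with at most six
registers has a larger free distance than every system of the same dimension
with eight or more registers of equal length.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{1.2ex}

{\sc Abdel-Ghaffar, K., Costello, D.J., Jr., Li, J.}, and {\sc Lin, S.},
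2026, Convolutional codes from cyclic codes with guaranteed free and local
minimum distances. arXiv:2609.08296.

{\sc Broder, A.}, and {\sc Shamir, E.}, 1987, On the second eigenvalue of
random regular graphs. {\em Proc.\ 28th IEEE Symp.\ Foundations of Computer
Science}, 286--294.

{\sc Brunovsk\'y, P.}, 1970, A classification of linear controllable
systems. {\em Kybernetika}, {\bf 6}, 173--188.

{\sc Bucher, E.A.}, and {\sc Heller, J.A.}, 1970, Error probability bounds
for systematic convolutional codes. {\em IEEE Trans.\ Inform.\ Theory},
{\bf 16}, 219--224.

{\sc Castagnoli, G., Massey, J.L., Schoeller, P.A.}, and
{\sc von Seemann, N.}, 1991, On repeated-root cyclic codes. {\em IEEE Trans.\
Inform.\ Theory}, {\bf 37}, 337--342.

{\sc Chepyzhov, V.V., Smeets, B.J.M.}, and {\sc Zigangirov, K.Sh.}, 1992,
The free distance of fixed convolutional rate $2/4$ codes meets the Costello
bound. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 38}, 1360--1366.

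{\sc Costello, D.J., Jr.}, 1974, Free distance bounds for convolutional
codes. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 20}, 356--365.

{\sc Forney, G.D., Jr.}, 1974, Convolutional codes II: Maximum-likelihood
decoding. {\em Inform.\ Control}, {\bf 25}, 222--266.

{\sc Heller, J.A.}, 1968, Short constraint length convolutional codes.
{\em JPL Space Programs Summary 37-54}, {\bf 3}, 171--177.

{\sc Ito, N., Schmale, W.}, and {\sc Wimmer, H.K.}, 2002, Minimal state
space realizations in Jacobson normal form. {\em Int.\ J.\ Control},
{\bf 75}, 1092--1099.

{\sc Kalman, R.E.}, 1972, Kronecker invariants and feedback. {\em Ordinary
Differential Equations}, edited by L.~Weiss (New York: Academic Press),
pp.~459--471.

{\sc Lieb, J., Pinto, R.}, and {\sc Rosenthal, J.}, 2020, Convolutional
codes. arXiv:2001.08281.

{\sc Massey, J.L., Costello, D.J., Jr.}, and {\sc Justesen, J.}, 1973,
Polynomial weights and code constructions. {\em IEEE Trans.\ Inform.\
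Theory}, {\bf 19}, 101--110.

{\sc Rosenthal, J.}, and {\sc Smarandache, R.}, 1999, Maximum distance
separable convolutional codes. {\em Appl.\ Algebra Engrg.\ Comm.\ Comput.},
{\bf 10}, 15--32.

{\sc Rosenthal, J.}, and {\sc York, E.V.}, 1999, BCH convolutional codes.
{\em IEEE Trans.\ Inform.\ Theory}, {\bf 45}, 1833--1844.

{\sc Zigangirov, K.Sh.}, 1986, New asymptotic lower bounds on the free
distance for time-constant convolutional codes. {\em Problems Inform.\
Transmission}, {\bf 22}, 104--111.

\endgroup
\end{document}
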